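# Nearly complete representations: The price of decorrelating Gaussian odorants in a model of olfactory granule cells

Claude

*Autonomous unpublished manuscript*

In the model of Koulakov and Rinberg, granule cells subtract their representation of an odorant from the input to the mitral cells, and the remainder is thought to overlap less between similar odorants. We ask how much of the signal can survive this operation. We study steady states for jointly Gaussian pairs of odorants whose inputs have equal variances and are independent across mitral cells. A network that lowers the correlation of such a pair from $1-\eta$ to $\varepsilon$, where $\eta,\varepsilon\le 1/2$, transmits at most a fraction $4\varepsilon\eta^2/\ln^2(1/\varepsilon)$ of the input variance, whatever its wiring. Designed networks receiving a sufficiently strong uniform drive attain this bound up to an absolute constant. Without lateral connections the fraction is exponentially small in $1/\eta$. For fixed $\varepsilon,\delta>0$, and again with strong drive, a fraction of order $\eta^{2+\delta}$ is reached with binary synapses, boundedly many synapses per cell, at most two granule cells per mitral cell, and a sparse mitral code. Finally, when the cost of firing is linear, strong decorrelation requires nearly as many coactive granule cells as there are mitral cells.

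## INTRODUCTION

Similar odorants activate overlapping sets of glomeruli, and the olfactory bulb can make their representations less alike (Friedrich and Laurent, 2001). Koulakov and Rinberg (2010, 2011) proposed a mechanism. Granule cells (GCs), coupled to mitral cells by reciprocal synapses of proportional strength, build an incomplete copy of the input. The mitral cells transmit only the error of this copy. An example with a single GC shows how the part shared by two particular odorants can be removed in this way.

An animal does not know in advance which similar odorants it will meet. Can one fixed wiring separate a typical pair? And since the network can only subtract, how much response is left when it has done so?

The closest earlier theory is that of Wiechert et al. (2010). They showed that firing thresholds decorrelate Gaussian patterns and that random recurrent connections can amplify the effect. A related dependence of correlation on firing rate was found by de la Rocha et al. (2007). These results concern particular nonlinearities and circuits. We know of no earlier determination of the best performance over all reciprocal wirings.

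Here we determine it, up to an absolute constant, for Gaussian inputs that are independent across cells, with the wiring, the thresholds and the mean input all free to be chosen. The best response amplitude is proportional to the amount by which the input correlation falls short of one. We also construct an economical circuit that comes arbitrarily close to this exponent.

## RESULTS

The network contains $M$ mitral cells and $N$ GCs. The nonnegative vector $W_i\in\mathbb R^M$ lists the synaptic weights of GC number $i$. We choose units in which the two directions of each synapse have equal strength. For an input $x\in\mathbb R^M$, the steady GC rates $a_i\ge0$ minimize the Lyapunov function

$$\mathcal L(a)=\frac12\Big|x-\sum_i a_iW_i\Big|^2+\sum_i\Gamma_i(a_i).\tag{1}$$

The costs $\Gamma_i$ are convex, as they are whenever GC rates increase with input. We assume that the minimum is attained. The main case is the *linear cost* $\Gamma_i(a)=\theta_i a$, where $\theta_i\ge0$ is the firing threshold. The mitral response, measured from the spontaneous rate, is

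$$r=x-\sum_i a_iW_i.\tag{2}$$

We model two similar odorants by $x=\bar x+\xi$ and $x'=\bar x+\xi'$. The mean $\bar x$ is fixed. The pairs $(\xi_m,\xi'_m)$ are independent across mitral cells and jointly Gaussian, with mean zero, variance one and correlation $\rho=1-\eta\in(0,1)$. The *transmitted variance* $v$ and the *output correlation* $c$ are

$$v=\frac{\mathbb E|r-\mathbb Er|^2}{M},\qquad c=\frac{\mathbb E\,(r-\mathbb Er)\cdot(r'-\mathbb Er)}{Mv},\tag{3}$$

where $r'$ is the response to $x'$ and we assume $v>0$. Without GCs, $v=1$ and $c=\rho$.

**Every wiring pays for decorrelation with response amplitude.** Theorem 1 of the Methods shows that all networks of the form (1) obey

$$v\le\frac c\rho\left(\frac{\ln\rho}{\ln c}\right)^2.\tag{4}$$

The bound does not involve the numbers of cells, the weights, the costs or the mean input. For example, a network that lowers a correlation from $0.9$ to $0.5$ transmits less than $1.3\%$ of the input variance. If $\eta\le1/2$ and $c\le\varepsilon\le1/2$, then

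$$v\le\frac{4\,\varepsilon\,\eta^2}{\ln^2(1/\varepsilon)}.\tag{5}$$

**Decorrelation requires a nearly complete granule cell code.** Suppose that the costs are linear, and let $N_G$ be the mean number of coactive GCs. An exact copy of a generic input takes $M$ of them. Theorem 1 also gives

$$\frac{N_G}M\ge1-\frac c\rho\,\frac{\ln\rho}{\ln c}\ge 1-\frac c\rho.\tag{6}$$

In the example above, more than $0.91M$ GCs must be active on average. A strongly incomplete code, with $N_G\ll M$, leaves the correlation almost unchanged.

**Without lateral inhibition the price is exponential.** If each GC contacts one mitral cell, the network applies a monotone nonlinearity to each input separately. For every such network,

$$v\le\exp\left(1-\frac{(1-c)^2}{C\eta}\right),\tag{7}$$

where $C$ is an absolute constant (Theorem 2). This is a uniform version of the familiar behavior of thresholds, and we include it for comparison.

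**Lateral inhibition attains the limit.** With linear costs, $r$ is the point nearest to $x$ among the patterns that drive no GC above threshold. Under a strong uniform drive, this allows a network to compute the nearest point of any polytope containing the origin (Lemma 1).

Take a small polytope with many randomly oriented vertices. The nearest point is usually the vertex best aligned with the input. If the vertices are numerous enough, a slight change of input selects a different and almost orthogonal vertex. With suitable dimension and size, this network attains (5) up to an absolute constant, for all $\eta,\varepsilon\le1/2$ (Theorem 3). It needs one GC per facet, however, and that number may be enormous.

**Two granule cells per mitral cell suffice to approach the limit.** The single large competition can be replaced by a hierarchy of small ones. At each level, a unit selects the best of several groups of units from the level below. The number of inputs in the winning combination grows much faster with depth than the variance of their sum. This makes the identity of the winner very sensitive to the odorant.

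A single hierarchy activates too few mitral cells to approach (5). We therefore interleave many hierarchies on the same cells, in such a way that their winners rarely collide. All the competitions are resolved together in the minimum of (1).

Fix $\varepsilon,\delta\in(0,1)$. For every $\eta\le1/2$ and a sufficiently strong uniform drive, the resulting network has

$$c\le\varepsilon,\qquad v\ge \eta^{2+\delta}/K,\qquad N\le2M,\tag{8}$$

where $K$ depends only on $\varepsilon$ and $\delta$ (Theorem 4). All weights are 0 or 1, and no cell has more than $K$ synapses. On average, all but a fraction $\varepsilon$ of the mitral cells remain exactly at their spontaneous rates.

## DISCUSSION

**The role of proportional synapses.** Proportional weights imply that the network never increases the distance between two inputs. This property alone does not explain (5). The map $\xi\mapsto\sin(\omega\xi)/\omega$ also has it, and for $\omega^2=\ln(1/\varepsilon)/\eta$ it gives $c=\sinh(\rho\omega^2)/\sinh(\omega^2)\le\varepsilon$ with $v$ of order $\eta/\ln(1/\varepsilon)$. The second factor of $\eta$ arises because, in (1), a change of response is always positively aligned with the change of input. Sensitivity to the input therefore brings with it a linear component of the response, and that component preserves correlations.

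**Relation to whitening.** Connectivity adapted to a structured set of odorants can remove features that they share (Chow et al., 2012; Wanner and Friedrich, 2020). The example of Koulakov and Rinberg is of this kind. Our inputs are already white and (3) discounts the mean, so our bounds concern the separation still possible after that step. They do not limit whitening itself.

**Origins of the constructions.** Selecting the best aligned vertex is the principle of locality-sensitive hashing on the sphere (see Andoni et al., 2015). Alternating sums and maxima describe polymers on hierarchical lattices (Derrida and Griffiths, 1989). The link between small fluctuations of an optimal value and sensitivity of the optimizer was made rigorous by Chatterjee (2008). The representation of a dynamic program by a flow polytope is due to Martin et al. (1990). The additional work here is to keep the response amplitude near its upper bound, which is the purpose of the interleaving.

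**Limitations.** We treat steady states only, and the theorems do not cover non-Gaussian inputs or synapses that violate proportionality. The constructions show what is possible within the model. We have not bounded the drive that they require, the constant $K$ is large, and we do not suggest that the bulb is wired this way. Whether $\delta$ can be removed from (8) remains open.

**Conclusions.** For the inputs considered here, GCs can erase the overlap between typical similar odorants, at an exponentially lower price than any circuit of the model without lateral connections. The least possible price is given by (5), up to a constant. With linear costs, the GC representation must then be nearly complete.

## METHODS

**Notation and standard facts**

The letter $C$ denotes positive absolute constants that may change from line to line. The vectors $g,g'$ are standard Gaussian and correlated like $\xi,\xi'$. Matrix norms are Frobenius norms. Let $F$ be a Lipschitz map, and let $w_k$ be the squared $L^2$ norm of its Hermite component of degree $k$. Then

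$$\mathbb E\,F(g)\cdot F(g')=\sum_{k\ge0}\rho^kw_k,\qquad \mathbb E\|\nabla F\|^2=\sum_k kw_k,\qquad w_1=\|\mathbb E\nabla F\|^2.\tag{9}$$

For scalar $F$, the inequality $k\rho^{k-1}\le1/\eta$ gives the bound of Chatterjee (2008, Theorem 3.2):

$$\mathbb E\,\nabla F(g)\cdot\nabla F(g')=\sum_k k\rho^{k-1}w_k\le \operatorname{Var}(F)/\eta.\tag{10}$$

We write $\Pi_D$ for the nearest-point map onto a polyhedron $D$. Almost everywhere, $\operatorname{tr}\nabla\Pi_D(x)$ is the dimension of the smallest face containing $\Pi_D(x)$ (see Tibshirani and Taylor, 2012).

The *hazard rate* of a distribution is its density divided by its upper tail probability. It is nondecreasing when the density is log-concave.

**The bound for all wirings**

At a minimum of (1), $W_i\cdot r$ is a subgradient of $\Gamma_i$ at $a_i$, where $\Gamma_i=\infty$ for negative rates. Subgradients are monotone, so $\sum_i(a_i-a_i')\,W_i\cdot(r-r')\ge0$ for any two inputs. By (2), this says

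$$|r-r'|^2\le(r-r')\cdot(x-x').\tag{11}$$

This is the standard inequality for proximal maps (Moreau, 1965). It shows that $r$ is a well-defined 1-Lipschitz function of $x$. For linear costs, the optimality conditions are those of a projection:

$$r=\Pi_D(x),\qquad D=\{r: W_i\cdot r\le\theta_i\text{ for all }i\}.\tag{12}$$

*Theorem 1: The price of decorrelation*

Every network (1) with $v>0$ satisfies $0<c\le\rho$ and (4), and hence (5) when $\eta\le 1/2$ and $c\le\varepsilon\le1/2$. If the costs are linear, it also satisfies (6).

*Proof:* Apply (9) to $r$ as a function of $\xi$, and divide all $w_k$ by $M$. Then $v=\sum_{k\ge1}w_k$ and $cv=\sum_{k\ge1}\rho^kw_k$, so $0<c\le\rho$. Put

$$\bar k=\frac1v\sum_k kw_k,\qquad \chi=\frac1M\,\mathbb E\operatorname{tr}\nabla r.$$

Letting $x'\to x$ along each coordinate axis in (11) gives $\|\nabla r\|^2\le\operatorname{tr}\nabla r$ almost everywhere. Hence $v\bar k\le\chi$. The Cauchy–Schwarz inequality on the diagonal of $\mathbb E\nabla r$ gives $\chi^2\le w_1\le cv/\rho$. Therefore

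$$\chi\le\frac{c}{\rho\bar k},\qquad v\le\frac{c}{\rho\bar k^2}.$$

By Jensen's inequality $c\ge\rho^{\bar k}$, that is, $\bar k\ge\ln c/\ln\rho$. This proves (4). Inequality (5) follows because $c/\ln^2c$ increases on $(0,1)$ and $(\ln\rho)^2/\rho\le4\eta^2$ for $\eta\le1/2$.

For linear costs, $x$ lies in the sum of the smallest face containing $r$ and the span of the active vectors $W_i$. There are finitely many such sums, and those of dimension below $M$ have probability zero. So at least $M-\operatorname{tr}\nabla r$ GCs are active almost surely. Thus $N_G/M\ge1-\chi$, which gives (6). ∎

**Networks without lateral connections**

*Theorem 2: Cell-by-cell processing*

If every GC contacts at most one mitral cell and $v>0$, then (7) holds.

*Proof:* By (11), $r_m=f_m(\xi_m)$ with $f_m$ nondecreasing and 1-Lipschitz. Subtract a constant so that $f_m(0)=0$, and drop the index. The function $G=f|f|$ satisfies $0\le G'(t)\le2|t|$ and $(f(\xi)-f(\xi'))^2\le2|G(\xi)-G(\xi')|$. Since $0$ is a median of $f(\xi)$,

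$$\int G'(t)\,\mathbb P(\xi>|t|)\,dt=\mathbb Ef^2\le2\operatorname{Var}f.$$

The derivative of the bivariate normal distribution function with respect to the correlation is the bivariate density. So the probability that $t$ lies between $\xi$ and $\xi'$ is

$$\int_\rho^1\frac{e^{-t^2/(1+z)}}{\pi\sqrt{1-z^2}}\,dz\le\sqrt\eta\,e^{-t^2/2}.$$

Integrate this against $G'$. For $|t|\le T$ use $e^{-t^2/2}\le C(1+T)\mathbb P(\xi>|t|)$, and for $|t|>T$ use $G'\le2|t|$. Averaging over cells gives

$$2v(1-c)\le C\sqrt\eta\,\big[(1+T)v+e^{-T^2/2}\big].$$

Since $v\le1$, we may take $T^2=2\ln(1/v)$. Then $(1-c)^2\le C\eta\ln(e/v)$. ∎

**Realizing a polytope with nonnegative weights**

Let $P\subset\mathbb R^d$ be a polytope given by inequalities $p_k\cdot y\le t_k$ with all $t_k\ge0$. For $\tau>0$ put

$$y(g)=\Pi_{\tau P}(g)/\tau,\qquad Q=\mathbb E|y(g)|^2,\qquad R=\mathbb E\,y(g)\cdot y(g').\tag{13}$$

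Equivalently, $y(g)$ maximizes $g\cdot y-\tau|y|^2/2$ over $P$. By (9), $R\ge|\mathbb Ey|^2\ge0$.

*Lemma 1.* Suppose $R<Q$. There is a network with linear costs, $2d$ mitral cells, and $d$ GCs plus one for each inequality, with the following behavior when $\bar x=\mu(1,\dots,1)$ and $\mu\to\infty$:

$$\lim c\le R/Q,\qquad \lim v\ge\tau^2(Q-R)/(2d).$$

The mean fraction of nonzero responses tends to the mean fraction of nonzero coordinates of $y(g)$. If all $p_k$ have entries in $\{0,\pm1\}$, the weights are binary.

*Proof:* Divide the mitral cells into $d$ pairs, with responses $r^{(1)},r^{(2)}\in\mathbb R^d$. Let $p_k^\pm$ be the positive and negative parts of $p_k$. Introduce one GC for each of the constraints

$$r^{(1)}_m+r^{(2)}_m\le0,\qquad p_k^+\cdot r^{(1)}+p_k^-\cdot r^{(2)}\le\tau t_k/\sqrt2.$$

The face of $D$ on which all pair constraints are tight is $\Phi=\{\tau(y,-y)/\sqrt2:y\in P\}$.

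Fix $\xi$. The vector $\xi-\Pi_\Phi(\xi)$ is a combination of normals of tight constraints in which only the pair constraints may have negative coefficients. Adding $\bar x$ adds $\mu$ to each pair coefficient. So for all large $\mu$,

$$r=\Pi_\Phi(\xi)=\frac{\tau}{\sqrt2}\big(y(g),-y(g)\big),\qquad g=\frac{\xi^{(1)}-\xi^{(2)}}{\sqrt2}.$$

Also $\Pi_D(\bar x)=0$ for $\mu\ge0$, so $|r|\le|\xi|$ and dominated convergence applies. With $w_0=|\mathbb Ey|^2\le R$, the limits of $c$ and $v$ are $(R-w_0)/(Q-w_0)$ and $\tau^2(Q-w_0)/(2d)$. ∎

**A network that attains the bound**

*Theorem 3: Sharpness*

For all $\eta,\varepsilon\in(0,1/2]$ there is a network with linear costs that, for every sufficiently large uniform mean input, has $c\le\varepsilon$ and $v\ge\varepsilon\eta^2/(C\ln^2(1/\varepsilon))$.

*Proof:* It suffices to obtain $c\le C\varepsilon$ for $\varepsilon$ below an absolute constant, and then to rescale $\varepsilon$. Set

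$$\Lambda=\ln\frac1\varepsilon,\quad n=\lceil e^{100\Lambda/\eta}\rceil,\quad t=\sqrt{\ln n},\quad d=\lceil t^2/\varepsilon\rceil,\quad\tau=\frac1{320t}.$$

Let $P$ be the convex hull of $0$ and $n$ independent uniform unit vectors $u_i\in\mathbb R^d$.

*Scores.* Call $u_i\cdot g/|g|$ the score of $u_i$. Its density is proportional to $(1-z^2)^{(d-3)/2}$ and is log-concave. Its upper tail satisfies $\psi(z)\le e^{-dz^2/2}$ for $z\geq 0$ (Ball, 1997). For $z_1=2t/\sqrt d\le1/4$ we have $\psi(z_1)\le n^{-2}$.

On $[z_1,2z_1]$ the logarithmic derivative of the density is at least $-3dz_1$. Integrating over this interval shows that the hazard rate at $z_1$, and hence below $z_1$, is at most $H=4dz_1$. Put $\gamma=1/(10H)=4\tau/\sqrt d$, and define $z_0\le z_1$ by $\psi(z_0)=\Lambda/n$. Then $\psi(z_0-\gamma)\le2\Lambda/n<1/2$, so $z_0>\gamma$.

Let $\varphi$ be the angle between $g$ and $g'$. The component of $g'$ orthogonal to $g$ has squared length $(1-\rho^2)\chi^2_{d-1}$. By Chebyshev's inequality, outside an event of probability $C/d\le C\varepsilon$,

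$$|g|,|g'|\ge\sqrt d/2,\qquad\sin^2\varphi\ge\eta/2.$$

Fix such $g,g'$. Every vertex $u$ used in a convex representation of $y=y(g)$ maximizes $(g-\tau y)\cdot u$. Its score is therefore within $2\tau/|g|\le\gamma$ of the top score.

*Overlap.* Let $S,S'$ be the sets of indices whose scores for $g,g'$, respectively, are at least $z_0-\gamma$. A vector indexed by $S\cap S'$ has a component of at least $\kappa(z_0-\gamma)$ along the bisector of $g$ and $g'$, where $\kappa=1+\eta/16\le1/\cos(\varphi/2)$. The function $\ln(2\psi)$ is concave and vanishes at $0$, so $2\psi(\kappa z)\le(2\psi(z))^\kappa$ for $z\ge0$. Hence

$$\mathbb P(S\cap S'\ne\emptyset)\le n(4\Lambda/n)^\kappa\le\varepsilon.$$

Each top score is below $z_0$ with probability at most $e^{-\Lambda}=\varepsilon$.

Outside these three events, $y(g)$ and $y(g')$ are determined by the disjoint families indexed by $S$ and $S'$. Condition on the projections $\bar u_i$ of all the $u_i$ onto the plane of $g,g'$. These determine the three events and both sets. Reversing the out-of-plane components of the vectors indexed by $S$ preserves the conditional law. It reverses the out-of-plane component of $y(g)$ and leaves $y(g')$ unchanged. So only the in-plane components contribute to the mean overlap, and they contribute at most $\max_i|\bar u_i|^2$.

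Since $\mathbb P(|\bar u_i|^2>z)=(1-z)^{(d-2)/2}$, this maximum has mean at most $Ct^2/d\le C\varepsilon$. On the exceptional events the overlap is at most 1. Thus the average of $R$ over the polytope is at most $C\varepsilon$.

*Amplitude.* Given the second largest score $z$, the top score is at most $\min(z+\gamma,z_1)$ with probability at most $\gamma H=1/10$. It lies outside $[z_0,z_1]$ with probability at most $\varepsilon+1/n$. In all other cases $y(g)$ is one of the $u_i$. So the average of $Q$ is at least $0.9-C\varepsilon\ge1/2$.

Because $Q\le1$ and $R\ge0$, Markov's inequality yields a polytope with $Q\ge1/4$ and $R\le C\varepsilon$. For large $\mu$, Lemma 1 gives $c\le C\varepsilon$ and $v\ge\tau^2/(Cd)\ge\varepsilon/(Ct^4)$. Finally, $t^2\le C\Lambda/\eta$. ∎

**An economical network**

*Theorem 4: Binary synapses and few granule cells*

For all $\varepsilon,\delta\in(0,1)$ there is a constant $K$ with the following property. For every $\eta\in(0,1/2]$ there is a network with linear costs, weights in $\{0,1\}$, at most $K$ synapses per cell, $M\le\eta^{-K}$ and $N\le2M$. For every sufficiently large uniform mean input it has $c\le\varepsilon$ and $v\ge\eta^{2+\delta}/K$, and the mean fraction of mitral cells with $r_m\ne0$ is at most $\varepsilon$.

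We describe the polytope, prove two lemmas, and then prove the theorem.

*The polytope.* Let $b$ be a large prime and let $s=\lceil A\ln b\rceil\le b/4$, where the absolute constant $A\geq 1$ is fixed in Lemma 2. A *position* is a point of $\{1,\dots,s\}\times\mathbb F_b$. For each slope $j\in\mathbb F_b$, the $b$ *lines* $\{(i,k+ji):1\le i\le s\}$, $k\in\mathbb F_b$, partition the positions. Lines of different slopes share at most one position.

Fix a depth $L\ge1$. A *unit* of level $l\in\{0,\dots,L\}$ is a string

$$U=(j_1,\dots,j_l;\ p_{l+1},\dots,p_L)$$

of $l$ slopes and $L-l$ positions. A unit of level $l\ge1$ has $b$ *options*, one for each line of slope $j_l$. The *children* of an option are the $s$ units $(j_1,\dots,j_{l-1};p,p_{l+1},\dots,p_L)$ with $p$ on its line. A unit of level 0 is a *leaf* and has one option, without children. Units of level $L$ are *roots*. Every other unit is a child of exactly $b$ options. The descendants of any one unit are reached from it by unique paths.

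The options are our coordinates. Level $l$ has $b^Ls^{L-l}$ units, so the number $d$ of options and the number $\nu$ of units satisfy

$$d\le b(sb)^L,\qquad \nu\le 2(sb)^L\le2sd/b.\tag{14}$$

Let $\mathcal J$ be a set of $J$ roots, to be chosen later. Define $P$ by $y\ge0$ and the following constraints:

- For each unit below level $L$, the sum of $y$ over its own options equals the sum over the options of which it is a child.
- For each root, the sum over its options is at most 1 if the root is in $\mathcal J$, and at most 0 otherwise.

This takes at most $d+2\nu\le2d$ inequalities, with coefficients in $\{0,\pm1\}$. The network of Lemma 1 is therefore binary, with $N\le3d\le2M$. Each GC has at most $2b$ synapses and each mitral cell at most $s+3$.

A *tree* of a unit consists of one of its options together with a tree of each child of that option. We identify trees with their indicator vectors. A tree of a root has $n=1+s+\dots+s^L\le2s^L$ options. Let $P_j$ be the convex hull of $0$ and the trees of root $j$. Then

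$$P=\sum_{j\in\mathcal J}P_j.\tag{15}$$

The inclusion $\supseteq$ is immediate. Conversely, given $y\in P$, start each root with probability equal to the sum of $y$ over its options. Let each unit reached choose an option with probability proportional to $y$. By induction downward through the levels, the expected sum of the resulting trees is $y$.

Let $h_U$ be the maximum of $g\cdot T$ over the trees $T$ of $U$. The maximizer is almost surely unique. The law of $h_U$ depends only on the level, and we write $h_l$ for a variable with this law. Thus $h_0$ is standard Gaussian, and $h_l$ is the maximum of $b$ independent copies of

$$S_l=\text{(a standard Gaussian)}+\text{(a sum of $s$ copies of $h_{l-1}$)},$$

with all terms independent. These variables have log-concave densities, since independent sums and maxima of independent copies preserve this property.

Let $\sigma_l$ be the standard deviation of $h_l$. For $l\ge1$, let $\psi_l$ be the upper tail of $S_l$, define $q_l$ by $\psi_l(q_l)=1/b$, and let $\beta_l$ be the hazard rate of $S_l$ at $q_l$. Put $q_0=0$. Then $\mathbb P(h_l\ge q_l)\ge1/2$ for all $l$. For real $z$ and $\Delta\ge0$, log-concavity gives

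$$\psi_l(q_l+z)\le e^{-\beta_lz}/b,\qquad\psi_l(z-\Delta)\le\big(\psi_l(z)+1/b\big)e^{\beta_l\Delta}.\tag{16}$$

For the second inequality, treat $z\le q_l$ and $z>q_l$ separately.

*Lemma 2.* There is an absolute constant $A$ such that, for all large $b$ and all $l\ge1$, we have $\sigma_l\le C^l$, $\beta_1\le1$ and $\beta_{l+1}\le\beta_l/4$.

*Proof:* A log-concave variable $X$ with standard deviation $\sigma$ has density at most $1/\sigma$, and it satisfies $\mathbb P(X\ge\mathbb EX)\ge1/e$ and $\mathbb P(|X-\mathbb EX|>t\sigma)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5). Consequently

$$\mathbb P(X\ge\mathbb EX+\sigma/10)\ge1/4,\qquad\mathbb Ee^{z(X-\mathbb EX)}\le e^{Cz^2\sigma^2}\quad\text{for }|z|\le1/(2\sigma).$$

Until $A$ is fixed, the constants below do not depend on it.

Assume inductively that $\sigma=\sigma_{l-1}\ge1$. Put $\lambda=\ln b$ and $\Psi(z)=-\ln\psi_l(\mathbb ES_l+z)$. The function $\Psi$ is convex and nonnegative, with $\Psi(0)\le1$. At $w=q_l-\mathbb ES_l>0$ it has value $\lambda$ and slope $\beta_l$.

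For large $A$, Chernoff's bound with $z=\sqrt{\lambda/s}/\sigma$ gives $w\le w_*:=C_1\sigma\sqrt{s\lambda}$, with $C_1$ absolute. Hence $\beta_l\ge(\lambda-1)/w_*$.

Next split the $s$ copies into $k=\lceil800C_1^2\lambda\rceil$ blocks of at least $s/(2k)$ terms each, which is possible for large $A$. With probability at least $4^{-k}/2$, every block exceeds its mean by a tenth of its standard deviation and the Gaussian term is positive. The total excess is then at least $2w_*$. So $\Psi(2w_*)\le C\lambda$, and convexity gives $\beta_l\le C\lambda/w_*$. We have shown that

$$\frac1{C\sqrt A}\le\beta_l\sigma_{l-1}\le\frac C{\sqrt A}.$$

The density of $h_l$ at $q_l$ is $(1-1/b)^{b-1}\beta_l\ge\beta_l/e$, so $\beta_l\sigma_l\le e$. By (16), $\mathbb P(h_l\le q_l-1/\beta_l)\ge(1-e/b)^b\ge1/C$. Together with $\mathbb P(h_l\ge q_l)\ge1/2$, this gives $\beta_l\sigma_l\ge1/C$. Therefore

$$\sqrt A/C\le\sigma_l/\sigma_{l-1}\le C\sqrt A,$$

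which closes the induction for large $A$. It also follows that $\beta_1$ and $\beta_{l+1}/\beta_l$ are at most $C/\sqrt A$. Now fix $A$ large. ∎

*Lemma 3.* Let the roots $j,j'$ differ in $k$ of their $L$ slopes. Let $T$ be the optimal tree of $j$ for $g$. Let $T'$ be the optimal tree of $j'$ for $\tilde g$, where $\tilde g=g$ or $\tilde g=g'$. Then each leaf belongs to both trees with probability at most $C^Lb^{-L-k}$.

*Proof:* Let the leaf be $(p_1,\dots,p_L)$. Its ancestors under $j$ are $U_l=(j_1,\dots,j_l;p_{l+1},\dots,p_L)$. Put $H_l=h_{U_l}$ and $\Delta_l=(H_l-q_l)_+$.

The option of $U_l$ whose line passes through $p_l$ has value $H_{l-1}+Z_l$, where $Z_l$ collects its own input and the values of its other children. Let $V_l$ be the best value of the other $b-1$ options, and let $I_l$ be the indicator of $H_{l-1}+Z_l\ge V_l$. The leaf belongs to $T$ exactly when all $I_l=1$. Primes denote the same quantities for $j'$ and $\tilde g$.

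Let $\mathcal F_l$ be generated by the inputs, in both $g$ and $\tilde g$, of the options of all units of level at most $l$ whose strings end in $p_{l+1},\dots,p_L$. The variables $H_l,I_l,H'_l,I'_l$ are $\mathcal F_l$-measurable, and $(Z_l,V_l,Z_l',V_l')$ is independent of $\mathcal F_{l-1}$.

Adding an independent copy of $h_{l-1}$ to $Z_l$ produces a copy of $S_l$. The added term is at least $q_{l-1}$ with probability at least $1/2$. Hence

$$\mathbb P(H_{l-1}+Z_l\ge z\mid\mathcal F_{l-1})\le2\psi_l(z-\Delta_{l-1}).$$

Write $X=H_{l-1}+Z_l$. For a fixed number $V$ and $0\le\gamma\le\beta_l/2$, conditionally on $\mathcal F_{l-1}$, (16) now gives

$$\begin{aligned}\mathbb E\big[\mathbf 1_{X\ge V}\,e^{\gamma(X-q_l)_+}\big]&\le\mathbb P(X\ge V)+\int_0^\infty\gamma e^{\gamma z}\,\mathbb P(X>q_l+z)\,dz\\&\le\big(2\psi_l(V)+4/b\big)e^{\beta_l\Delta_{l-1}}.\end{aligned}\tag{17}$$

We claim that

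$$\mathbb E\big[I_lI_l'e^{\beta_{l+1}(\Delta_l+\Delta_l')}\mid\mathcal F_{l-1}\big]\le Ce^{\beta_l(\Delta_{l-1}+\Delta_{l-1}')}\times\begin{cases}b^{-1},&j_l=j_l',\\ b^{-2},&j_l\ne j_l'.\end{cases}\tag{18}$$

Note that $H_l=X$ when $I_l=1$. The first case follows from Cauchy–Schwarz and (17) with $\gamma=2\beta_{l+1}$, because $V_l$ is independent of $Z_l$ and $\mathbb E\psi_l(V_l)=1/b$.

In the second case, the two lines through $p_l$ have no other common position. Lower $V_l$ to the maximum $\tilde V$ over the $b-s$ options of $U_l$ whose lines avoid both of these lines. Lower $V_l'$ to $\tilde V'$ in the same way. Now $Z_l$, $Z_l'$, the pair $(\tilde V,\tilde V')$ and $\mathcal F_{l-1}$ depend on disjoint sets of options, so they are independent. Condition on $(\tilde V,\tilde V')$ and apply (17) to each factor with $\gamma=\beta_{l+1}$. Each of $\psi_l(\tilde V)$ and $\psi_l(\tilde V')$ is a minimum of $b-s$ independent uniform variables and has second moment at most $8/b^2$. Cauchy–Schwarz completes the proof of (18).

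Iterate (18) from $l=L$ down to $l=1$. The remaining factor $\mathbb Ee^{\beta_1(\Delta_0+\Delta_0')}$ is at most $C$, since $\beta_1\le1$. ∎

*Proof of Theorem 4:* There are $(sb)^L$ leaves, and at most $\binom Lkb^k$ roots differ from a given root in $k$ slopes. Let $O_{jj'}$ be the mean number of common leaves in Lemma 3, added over the two choices of $\tilde g$. By Lemmas 2 and 3, there is an absolute constant $B\ge2$ such that

$$\sigma_L^2\le B^L,\qquad\sum_{j'\ne j}O_{jj'}\le B^Ln\quad\text{for every root }j.\tag{19}$$

*Parameters.* Take $\alpha=\varepsilon^2/C_2$, with $C_2$ a large absolute constant. Choose $b$ so large that

$$s\ge1/\alpha,\qquad s^\delta\ge B^4,\qquad 6s/b<\varepsilon.$$

These choices do not depend on $\eta$. Let $L$ be the least integer with $(s/B)^L\ge1/(\alpha\eta)$, and set

$$J=\lceil\alpha(b/B)^L\rceil,\qquad\tau=\alpha^2/n.$$

Averaging over all sets of $J$ roots shows that some $\mathcal J$ has

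$$\sum_{j\ne j'\in\mathcal J}O_{jj'}\le J\,\frac{J-1}{b^L-1}\,B^Ln\le2\alpha Jn.\tag{20}$$

*The winning trees decorrelate.* Let $y_j$ maximize $g\cdot y$ over $P_j$. It is the optimal tree of $j$ if that tree has positive value, and $0$ otherwise. By (15), $y^*=\sum_{j\in\mathcal J}y_j$ maximizes $g\cdot y$ over $P$. Put $Q_0=\sum_j\mathbb E|y_j|^2$. A fixed tree has positive value with probability $1/2$, so $Jn/2\le Q_0\le Jn$.

All optimal trees that pass through a unit use the same option there. The number of trees through a child is the sum of the numbers through its parent options. So the sum of squares of $y^*$ at level $l-1$ is at least $s$ times that at level $l$. The coordinates above the leaves therefore carry at most a fraction $1/s\le\alpha$ of $|y^*|^2$. With (20), this gives

$$Q_0\le\mathbb E|y^*|^2\le Q_0+C\alpha Jn.\tag{21}$$

The vector $y_j$ is the gradient of the positive part of the root's value, which has variance at most $\sigma_L^2$. By (10) and (19),

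$$\mathbb E\,y_j(g)\cdot y_j(g')\le B^L/\eta\le\alpha n.$$

Using (20) for the cross terms at the leaves, and Cauchy–Schwarz for the other coordinates, we obtain

$$\mathbb E\,y^*(g)\cdot y^*(g')\le C\alpha Jn.\tag{22}$$

*The steady state stays near the winning trees.* Let $y=y(g)$ be as in (13). Comparing its objective value with that of $y^*$ gives

$$|y|\le|y^*|,\qquad g\cdot(y^*-y)\le\tau|y^*|^2/2.\tag{23}$$

Call an option of $y_j$ *fragile* if some vertex of $P_j$ omits it and has value within $\alpha$ of the optimum. We count fragile options by the threshold argument of the isolation lemma (Mulmuley et al., 1987). Fix all inputs except $g_o$, where $o$ is an option occurring in some tree of $j$. There is a number $t$ such that, up to ties, $o$ belongs to $y_j$ exactly when $g_o>t$, and is fragile exactly when $t<g_o\le t+\alpha$. Considering $t\ge0$ and $t<0$ separately gives

$$\mathbb P(t<g_o\le t+\alpha)\le\alpha\big(\mathbb E[g_o\mathbf 1_{g_o>t}]+\mathbb P(g_o>t)\big).$$

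So the number $f_j$ of fragile options satisfies $\mathbb Ef_j\le\alpha(\mathbb E\,g\cdot y_j+n)$. A root has at most $b^{n/s}\le e^n$ trees, each with a value of variance $n$. The usual bound on a Gaussian maximum gives

$$\mathbb E\,g\cdot y_j\le\sqrt{2n\ln(1+e^n)}\le2n,\tag{24}$$

and hence $\mathbb Ef_j\le3\alpha n$.

By (15), write $y=\sum_jz_j$ with $z_j\in P_j$, and put $\ell_j=g\cdot(y_j-z_j)\ge0$. In a convex representation of $z_j$, the vertices that fall more than $\alpha$ short of the optimum have total weight at most $\ell_j/\alpha$. All other vertices contain every nonfragile option of $y_j$. Thus

$$z_j\cdot y_j\ge|y_j|^2-f_j-n\ell_j/\alpha.$$

All these vectors are nonnegative, so $y\cdot y^*\ge\sum_jz_j\cdot y_j$. By (23), $\sum_j n\ell_j/\alpha\le\alpha|y^*|^2/2$. Therefore $\mathbb E\,y\cdot y^*\ge Q_0-C\alpha Jn$. Together with (21) and $|y|\le|y^*|$, this yields

$$\mathbb E|y-y^*|^2\le2\,\mathbb E|y^*|^2-2\,\mathbb E\,y\cdot y^*\le C\alpha Jn.$$

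*Correlation and amplitude.* By (21), (22) and Cauchy–Schwarz, $R\le C\sqrt\alpha\,Jn$ and $Q\ge Jn/4$. For large $C_2$ we have $R/Q<\varepsilon/2$. Lemma 1 and (14) then give $\lim c<\varepsilon$ and

$$\lim v\ge\frac{\tau^2Jn}{16d}\ge\frac{\alpha^5}{32\,b\,(Bs^2)^L}.$$

The condition $s^\delta\ge B^4$ implies $Bs^2\le(s/B)^{2+\delta}$, and the minimality of $L$ gives $(s/B)^L\le s/(\alpha\eta)$. Hence

$$\lim v\ge\frac{\alpha^5}{32\,b}\left(\frac{\alpha\eta}s\right)^{2+\delta}.$$

The same bound on $L$ shows that $M=2d$ is at most polynomial in $1/\eta$. So a suitable $K$ depends only on $\varepsilon$ and $\delta$.

*Sparseness.* Each unit imposes at most one linear equation on the smallest face containing $y$. The number of nonzero coordinates of $y$ is therefore at most $\nu$ plus the dimension of this face. By Gaussian integration by parts and (24), the mean dimension is

$$\mathbb E\operatorname{tr}\nabla\Pi_{\tau P}(g)=\tau\,\mathbb E\,g\cdot y\le2\tau Jn\le2\nu.$$

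By (14), the mean fraction of nonzero coordinates is at most $3\nu/d\le6s/b<\varepsilon$. Lemma 1 transfers this bound to the mitral cells. ∎
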